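# Detection of High-degree Entities Beyond the Sampling Barrier in Large Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how many API requests are needed to find the most followed entities of a large directed network. The network is a uniformly random simple digraph on $N$ nodes with power-law degrees and general tail dependence. Its largest in-degree is about $N^a$ and its largest out-degree is about $N^b$, with $b\le a$. The known two-stage algorithm uses about $N^{1-a}$ requests. We propose a multi-stage algorithm that repeatedly intersects lists of followers and followees and needs no knowledge of the degree distribution. When a request returns a whole list, it finds the exact top-$k$ list in $N^{\rho+o(1)}$ requests, and we prove that no adaptive algorithm has a smaller exponent. The exponent $\rho$ is given by an explicit recursion, and $\rho<1-a$ exactly when $a+b>1$. For independent in- and out-degrees we obtain a closed form, which has infinitely many regimes and equals $(1-a)(1-b)/a$ for $b\ge 1/2$. For lists delivered in pages, our lower bound covers every page size and is attained outside one explicit range.

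## I. Introduction

In this paper we study the cost of finding the most popular entities in a directed network that is visible only through an API. A request returns the degrees of one user, or the IDs of that user's followers or followees. Requests are rationed, so their number is the natural measure of complexity.

Avrachenkov, Litvak, Ostroumova Prokhorenkova and Suyargulova [1] gave a two-stage algorithm for this task. It samples random users, counts whom they follow, and verifies the most frequent candidates. If the largest in-degree among $N$ users is about $N^a$, it uses about $N^{1-a}$ requests. This is the time needed to sample a single follower of the top user, so it looks like a natural barrier.

We show that the barrier can be passed by a polynomial factor. A node that occurs in several lists tends to have long lists of its own. Long lists supply more IDs per request, and more IDs produce more repetitions. We find how far this feedback can go, and we prove that no algorithm goes further.

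## II. Problem formulation and our contribution

Node $v$ has in-degree $d_v^-$ and out-degree $d_v^+$. We call $\sigma,\tau\in\{-,+\}$ *sides* and write $\bar\sigma$ for the side opposite to $\sigma$. The graph $G$ is uniform among all digraphs with these degrees and without loops or multiple edges. We assume that such digraphs exist, and denote the number of edges by $m$. Limits are taken as $N\to\infty$, and "w.h.p." means with probability tending to one.

For $t=(t_-,t_+)\in[0,\infty)^2$ let
$$D(t)=\{v:\ \max(d_v^\sigma,1)\ge N^{t_\sigma}\text{ for both }\sigma\}.$$
We assume that for every fixed $t$
$$|D(t)|=N^{1-I(t)+o(1)}\ \text{ if } I(t)<1,\qquad D(t)=\emptyset\ \text{ for large $N$ if } I(t)>1. \tag{1}$$
Here $I$ is continuous, nondecreasing in each coordinate, and satisfies $I(\lambda t)=\lambda I(t)$ for $\lambda\ge0$. On the unit vectors, $I(e_\sigma)=1/\gamma_\sigma$. We write $a=\gamma_-$ and $b=\gamma_+$, and assume $0<b\le a<1$. Thus $a$ is the parameter $\gamma$ of [1], and in-degrees are at least as skewed as out-degrees.

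Condition (1) is the empirical form of a standard description of joint tails in extreme value theory [2]. Independent regularly varying degrees correspond to $I(t)=t_-/a+t_+/b$, and fully dependent ones to $I(t)=\max(t_-/a,t_+/b)$.

The IDs $1,\dots,N$ are assigned to the nodes uniformly at random. Each node $v$ has two neighbor lists, and its *$\sigma$-list* is the one of length $d_v^\sigma$. Lists contain IDs only and are stored in independent uniformly random orders. There are two kinds of request, and either may name any ID.

- A *degree request* returns both degrees.
- A *list request* returns the next $B$ entries of a chosen list.

The page size is $B=N^{\beta+o(1)}$ with $0\le\beta\le1$. Whole lists correspond to $\beta=1$. A node is *opened* when it is first named in a request. Let $F_k$ be the $k$-th largest in-degree. The *top-$k$ nodes* are those with in-degree at least $F_k$.

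In Section V we define an exponent $\rho=\rho(I,\beta)$. Our main result is that, for whole lists and $k=N^{o(1)}$, **the optimal number of requests is $N^{\rho+o(1)}$**. The lower bound holds for all adaptive algorithms, even those that know the degree sequence. The upper bound is attained by one algorithm that knows nothing about $I$.

If $a+b\le1$, then $\rho=1-a$. If $a+b>1$ and $\beta=1$, then $\rho\le\rho^*<1-a$, where
$$\rho^*=(1-a)\min\left\{\frac{1-b}{a},\ \max\left(\frac1b-r,\ 1-\frac{a+b-1}{rab}\right)\right\},\qquad r=\Big\lceil\frac1b\Big\rceil-1. \tag{2}$$
For independent degrees $\rho=\rho^*$, so independence is the hardest case. In the same regime we show that a top-$k$ list of polynomial length costs only $(N^\rho+k)N^{o(1)}$ requests.

The lower bound holds for every page size. We attain it unless $a>b$ and $1-b\le\rho+\beta<a$. That range of page sizes remains open.

Section III reviews earlier work and Section IV gives the algorithm. Section V defines and evaluates $\rho$, and Section VI describes what a request reveals. The lower and upper bounds are proved in Sections VII and VIII. Section IX lists what remains open.

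## III. Related work

The closest work is [1]. For regularly varying in-degrees and fixed $k$, its Theorem 2 states that the two-stage algorithm finds most of the top-$k$ nodes in $N^{1-a+o(1)}$ requests. That guarantee does not depend on how the edges are placed, whereas ours holds for almost every placement. Running both algorithms side by side keeps both guarantees.

Related sampling methods appear in [3], and a random walk with jumps is analyzed in [4]. Tětek and Thorup [5] formalize the model in which a query returns a whole neighborhood. They encounter all nodes of degree at least $d$ using $O(N\log N/d)$ random nodes, which is again the sampling barrier.

Faster searches are known when the degrees of neighbors come for free [6]–[8]. In particular, the first vertex of a preferential attachment graph can then be found in polylogarithmic time [7], [8]. In our setting each degree costs a request.

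Using repeated occurrences as a sign of high degree is an established idea. It underlies [1], the crawlers of Kumar et al. [9], and the greedy construction of a network core by Ben-Eliezer et al. [10]. The mutual reinforcement of nodes with many out-links and nodes with many in-links goes back to Kleinberg [11].

Our Proposition 2 is a directed version of an estimate of Gao and Ohapkin [12, Corollary 2], and we use their switching. We know of no earlier work that determines the optimal request exponent in the range where it is below $1-a$.

## IV. Algorithm description

Node $v$ occurs in exactly $d_v^\sigma$ of the $\bar\sigma$-lists. We therefore call the entries read from $\bar\sigma$-lists the *$\sigma$-sample*, since they are biased by the $\sigma$-degree. Put $L=\lceil\log_2N\rceil$.

> **Algorithm 1: Multi-stage algorithm**
>
> **Input:** $N$, page size $B$, sample size $n$, list size $k$.
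>
> 1. Let $A$ consist of $n$ distinct random IDs. Request their degrees.
> 2. Repeat $L$ times:
>    - Set $A'=\emptyset$.
>    - Consider each side $\sigma$ and all powers of two $\ell,g\le N$ with $g\le n$ and $g\ell\le nB$. If $A$ has at least $Lg$ nodes with $\bar\sigma$-degree in $[\ell,2\ell)$, perform the *sieve* $(\sigma,\ell,g)$:
>      - Form $L$ disjoint groups of $g$ such nodes and read their $\bar\sigma$-lists to the end. Let $R_i$ be the union of the lists of group $i$.
>      - For $r=1,\dots,L$, let $C_r$ be the set of unopened nodes in $R_1\cap\dots\cap R_r$. Add to $A'$ a uniformly random subset of $C_r$ of size $\min(n,|C_r|)$.
>    - Request the degrees of all nodes of $A'$ and set $A=A'$.
> 3. Return the $k$ opened nodes of largest in-degree, with their degrees.

**First stage.** As in [1], the algorithm starts from uniformly random nodes.

**Later stages.** Each repetition of step 2 is one stage. The nodes verified in one stage supply the lists for the next, in both directions. Lists are separated by length because a very long list contains all moderately popular nodes and cannot distinguish between them.

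Responses are stored, so no entry is requested twice. Reading a group takes at most $g\lceil2\ell/B\rceil\le3n$ requests. Hence the algorithm makes $O(n\log^4N)$ requests in total. If a suitable $n$ is unknown, one runs $n=1,2,4,\dots$ until the budget is spent and keeps the best nodes found.

## V. Performance predictions

### A. Moments of the degrees

Monotonicity and homogeneity give $t_\sigma\le\gamma_\sigma I(t)$. For fixed $\alpha_-,\alpha_+\ge0$ we have
$$\sum_v(d_v^-)^{\alpha_-}(d_v^+)^{\alpha_+}\le N^{\max\{1-I(t)+\alpha\cdot t\,:\,I(t)\le1\}+o(1)}\le N^{\max(1,\ a\alpha_-+b\alpha_+)+o(1)}. \tag{3}$$
For the first inequality, round each $\log_N\max(d_v^\sigma,1)$ down to a fixed grid, apply (1) to each cell, and let the mesh tend to zero. A corner with $I(t)=1$ is handled by slightly shrinking $t$.

By (1), the largest $\sigma$-degree is $N^{\gamma_\sigma+o(1)}$. For each fixed $r$, there are $N^{1-o(1)}$ nodes of $\sigma$-degree at least $r$. If $k=N^{\theta+o(1)}$ with $0\le\theta<1$, then $F_k=N^{a(1-\theta)+o(1)}$ and there are $N^{\theta+o(1)}$ top-$k$ nodes. Using (3), we also get $m=N^{1+o(1)}$ and, by Hölder's inequality,
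$$\sum_{v\in S}d_v^\sigma\le N^{1-c(1-\gamma_\sigma)+o(1)}\quad\text{whenever }|S|\le N^{1-c}. \tag{4}$$

Call $(\sigma,r)$ *admissible* if $r$ is an integer with $1\le r<1/\gamma_\sigma$. For such a pair and a side $\tau$, put
$$\kappa_{\sigma r\tau}=\min\Big\{1,\ \min_{t:\,t_\tau=1}\big(I(t)-rt_\sigma\big)\Big\}.$$
The inner minimum is attained, because
$$I(t)-rt_\sigma\ge(1-r\gamma_\sigma)I(t). \tag{5}$$
It also follows that
$$\kappa_{\sigma r\tau}\ge\min\{1,(1-r\gamma_\sigma)/\gamma_\tau\}>0,\quad\text{with equality if }\sigma=\tau. \tag{6}$$
By homogeneity, $I(t)\ge rt_\sigma+\kappa_{\sigma r\tau}t_\tau$ for all $t$. So (3) gives
$$\sum_v(d_v^\sigma)^r(d_v^\tau)^{\kappa_{\sigma r\tau}}\le N^{1+o(1)}. \tag{7}$$

### B. The request exponent

The following informal picture motivates the definition. Suppose that we have $N^x$ requests, and that the $\sigma$-sample has $N^{q_\sigma}$ entries, with $q_\sigma<1-\gamma_\sigma$. About $N^{1-r(1-q_\sigma)}$ nodes occur in it $r$ times. Opening $N^y$ of them yields $\tau$-lists of total length about $N^{y/\kappa_{\sigma r\tau}}$. At most $N^{x+\beta}$ entries can be read.

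Accordingly, for $x>0$ define a map $\Phi_x$ on pairs $q=(q_-,q_+)$ by
$$\Phi_x(q)_{\bar\tau}=\min\left\{x+\beta,\ \max_{(\sigma,r)\text{ admissible}}\frac{\min\{x,\,1-r(1-q_\sigma)\}}{\kappa_{\sigma r\tau}}\right\}. \tag{8}$$
Let $q^{(0)}=(x,x)$ and $q^{(j+1)}=\Phi_x(q^{(j)})$. Call $x$ *sufficient* if some $q^{(j)}$ lies outside
$$\Omega=\{q:\ q_-<1-a,\ q_+<1-b\}.$$
**The exponent $\rho$ is the infimum of the sufficient values of $x$.**

The map $\Phi_x$ is continuous and nondecreasing, and $\Phi_x(x,x)\ge(x,x)$. So the sequence $q^{(j)}$ is nondecreasing. Its coordinates are at most $x+\beta$ and at most $x/\min\kappa$. Hence $\rho>0$ and $1-a-\beta\le\rho\le1-a$.

**Proposition 1.**

1. *If $a+b\le1$, then $\rho=1-a$.*
2. *If $a+b>1$ and $\beta=1$, then $\rho\le\rho^*<1-a$. Moreover, $\rho=\rho^*$ when $I(t)=t_-/a+t_+/b$.*
3. *If $a=b>1/2$, then $\rho=\max\{1-a-\beta,\ (1-a)^2/a\}$.*
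4. *If $b>1/2$ and $\beta\le(1-a)(2-1/b)$, then $\rho=1-a-\beta$.*

*Proof.* 1) Let $x<1-a$ and $q\in\Omega$. A fraction in (8) with $\kappa=1$ is at most $x<1-\gamma_{\bar\tau}$. A fraction with $\kappa<1$ has numerator below $1-r\gamma_\sigma$, so by (6) it is below $\gamma_\tau\le1-\gamma_{\bar\tau}$. Thus $\Phi_x(\Omega)\subset\Omega$.

2) For independent degrees $\kappa_{\sigma r\bar\sigma}=1$, the largest possible value, while $\kappa_{\sigma r\sigma}$ depends only on $\gamma_\sigma$ and $r$. Decreasing the $\kappa$'s can only increase the iterates, so it suffices to treat the independent case.

Here $a>1/2$, and the cap $x+1$ does not affect whether the sequence leaves $\Omega$. Ignoring it, and taking $r$ as in (2), we get for $j\ge2$
$$q_+^{(j)}=\frac{xa}{1-a},\qquad q_-^{(j)}=\max\left\{x,\ \frac{\min\{x,\,1-r(1-q_+^{(j)})\}}{1/b-r}\right\}.$$
Let $x<1-a$. The first quantity reaches $1-b$ exactly when $x\ge(1-a)(1-b)/a$. The second reaches $1-a$ exactly when
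$$x\ge(1-a)\Big(\frac1b-r\Big)\quad\text{and}\quad x\ge(1-a)\Big(1-\frac{a+b-1}{rab}\Big).$$
This gives (2). Also $\rho^*<1-a$ because $1-b<a$.

3) Only $r=1$ is admissible. By (6), both coordinates of $q^{(j)}$ equal $\min\{x+\beta,\ xa/(1-a)\}$ for all $j\ge1$.

4) For $x=1-a-\beta$ we have $q_-^{(1)}\ge\min\{x+\beta,\ xb/(1-b)\}=1-a$. ∎

**Example 1.** Table I compares the two exponents for independent degrees and whole lists. In the last two rows the optimal cost is the square root and the cube root of the two-stage cost. For every $r\ge2$, the second term of the minimum in (2) is the smaller one when $a+b>1$ and $b$ is slightly below $1/r$. So (2) has infinitely many regimes, each governed by the nodes that occur $r$ times.

*Table I. Request exponents for independent degrees and whole lists.*

| $a$ | $b$ | Two-stage, $1-a$ | Optimal, $\rho$ |
|---|---|---|---|
| 0.6 | 0.3 | 0.4 | 0.4 |
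| 0.7 | 0.4 | 0.3 | 0.246… |
| 0.8 | 0.6 | 0.2 | 0.1 |
| 0.75 | 0.75 | 0.25 | 0.083… |

## VI. What a request reveals

In this section $c>0$ is fixed. All $o(1)$ terms are uniform over nodes and histories.

**Proposition 2.** *Let $H$ be a set of at most $N^{1-c}$ edges with $\mathrm P(H\subset G)>0$. Let $u\ne v$ and $(u,v)\notin H$. Let $X$ be the out-degree of $u$ and $Y$ the in-degree of $v$ after the edges of $H$ are removed. Then*
$$\mathrm P\big((u,v)\in G\mid H\subset G\big)=(1+o(1))\frac{XY}{m+XY}.$$

*Proof.* We may assume $XY>0$. Split the graphs containing $H$ into $\mathcal G_1$, those with the edge $(u,v)$, and $\mathcal G_0$, those without it. Call an ordered pair *free* if it is neither an edge nor a loop.

In a graph of $\mathcal G_1$, choose edges $(u_1,v_1)$ and $(u_2,v_2)$ outside $H$ such that $(u,v_1)$, $(u_1,v_2)$ and $(u_2,v)$ are free. These conditions force $u,u_1,u_2$ to be distinct. Replace $(u,v)$ and the two chosen edges by the three free pairs. The result is in $\mathcal G_0$.

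Choose the two edges one after the other. Each choice excludes only $H$ and edges that touch a set of at most $N^{a+o(1)}$ nodes. By (4), that is $o(m)$ edges. So there are $(1-o(1))m^2$ switchings.

To invert a switching from a graph of $\mathcal G_0$, choose edges $(u,v_1)$ and $(u_2,v)$ outside $H$, in $XY$ ways. Then choose an edge $(u_1,v_2)$ outside $H$ with $(u_1,v_1)$ and $(u_2,v_2)$ free, in $(1-o(1))m$ ways. Double counting gives $|\mathcal G_1|m^2=(1+o(1))|\mathcal G_0|XYm$. ∎

Now reveal list entries one at a time. Call an entry *new* if its edge has not already been revealed from the other end. Every occurrence of an unopened node is new.

Condition on the assignment of IDs and on the past, and let $H$ be the set of revealed edges, with $|H|\le N^{1-c}$. Then $G$ is uniform among the graphs containing $H$, because the probability of the observed list orders depends only on the degrees. Whether the next entry is new is conditionally independent of $G$. A new entry is uniform among the unrevealed edges of its list.

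Hence, if $v\ne u$ and the corresponding edge is unrevealed, a new entry of the $\bar\sigma$-list of $u$ equals $v$ with probability
$$(1+o(1))\frac{Y}{m+XY}. \tag{9}$$
Here $X$ is the remaining $\bar\sigma$-degree of $u$, and $Y$ is the remaining $\sigma$-degree of $v$.

This probability is at most $2d_v^\sigma/m$. Suppose that the two samples never exceed $M_-$ and $M_+$ entries, with $M_-+M_+\le N^{1-c}$. A union bound over positions in the samples gives
$$\mathrm P\big(v\text{ has at least $i_\sigma$ new occurrences in the $\sigma$-sample, }\sigma=\pm\big)\le\prod_\sigma\frac1{i_\sigma!}\left(\frac{2d_v^\sigma M_\sigma}{m}\right)^{i_\sigma}. \tag{10}$$

The next proposition limits what an algorithm can infer about a node before opening it.

**Proposition 3.** *Fix an integer $r\ge0$. Suppose that at most $N^{1-c}$ requests have been made and at most $N^{1-c}$ entries read. Suppose that an unopened ID has occurred exactly $r$ times in the $\sigma$-sample and never in the other sample. Given the responses so far and the degrees of all opened nodes, this ID belongs to $v$ with probability at most $(d_v^\sigma)^rN^{-1+o(1)}$, where $0^0=1$.*

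*Proof.* Condition also on the true owners of all other IDs seen or opened. The owner of our ID is then in the set $U$ of remaining nodes, which omits at most $2N^{1-c}$ nodes.

Let $u_1,\dots,u_r$ be the distinct nodes in whose lists the ID occurred. Let $H_0$ consist of all other revealed edges. No edge of $H_0$ touches $U$. Let $X_i\ge1$ be the $\bar\sigma$-degree of $u_i$ after $H_0$ is removed.

By Bayes' rule, the probability that the owner is $v\in U$ is proportional to the probability, given $H_0\subset G$, that $v$ lies in the $\bar\sigma$-lists of all the $u_i$. This is zero if $d_v^\sigma<r$. Otherwise, by Proposition 2, it equals
$$(1+o(1))\prod_{i=1}^r\frac{X_i(d_v^\sigma-i+1)}{m+X_i(d_v^\sigma-i+1)}.$$
Put $\Pi=\prod_i(X_i/m)$. As $X_i=o(m)$, the displayed quantity lies between $(1-o(1))\Pi$ and $(1+o(1))(d_v^\sigma)^r\Pi$. The set $U$ contains $N^{1-o(1)}$ nodes of $\sigma$-degree at least $r$, so normalizing gives the claim. ∎

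## VII. Lower bound on the complexity

We show that a fixed point of (8) is a barrier that no algorithm can cross.

**Theorem 1.** *Let $0\le\beta\le1$, $k=N^{o(1)}$ and $x_0<\rho$. Consider any adaptive randomized algorithm that makes at most $N^{x_0}$ requests and returns $k$ IDs. W.h.p. it neither opens nor returns any top-$k$ node.*

*Proof.* Choose $x<\rho$ and $\varepsilon>0$ with $x-2\varepsilon>\max(x_0,0)$. Let the algorithm open the IDs that it returns. It then makes at most $n=N^{x-2\varepsilon}$ requests.

Since $x$ is not sufficient, the iterates converge to a fixed point $q^*$ of $\Phi_x$ with $x\le q_\sigma^*\le1-\gamma_\sigma$. Put $M_\sigma=N^{q_\sigma^*-\varepsilon}$. Stop the algorithm just before it receives a page that would make some $\sigma$-sample exceed $M_\sigma$. The node named in that last request counts as opened. Then (10) and Proposition 3 apply to the stopped run.

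In this run, a given node occurs in some sample with probability at most $\sum_\sigma2d_v^\sigma M_\sigma/m\le N^{-\varepsilon+o(1)}$. It is opened without having occurred with probability at most $nN^{-1+o(1)}$. There are $N^{o(1)}$ top-$k$ nodes, so w.h.p. none is opened. It remains to show that w.h.p. the stopping rule is never used.

Fix $\tau$, and let $T$ be the total $\tau$-degree of the opened nodes. The $\bar\tau$-sample can cause a stop only if $\min(nB,T)>M_{\bar\tau}$. If $q_{\bar\tau}^*=x+\beta$, then $nB=o(M_{\bar\tau})$ and we are done. Otherwise
$$q_{\bar\tau}^*\ge\frac{\min\{x,\,1-r(1-q_\sigma^*)\}}{\kappa_{\sigma r\tau}}\quad\text{for all admissible }(\sigma,r). \tag{11}$$
We show that $T=o(M_{\bar\tau})$ w.h.p. Classify the opened nodes by their occurrences at the moment of opening.

*No occurrences.* By Proposition 3, these nodes contribute at most $nN^{o(1)}$ to $T$ in expectation, while $M_{\bar\tau}\ge nN^\varepsilon$.

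*Exactly $r$ occurrences, all in the $\sigma$-sample, with $(\sigma,r)$ admissible.* Put $\kappa=\kappa_{\sigma r\tau}$, and let $Z$ be the sum of $(d_v^\tau)^\kappa$ over these nodes. Proposition 3 and (7) give $\mathbb EZ\le nN^{o(1)}$. On the other hand, (10) and (7) give $\mathbb EZ\le N^{1+o(1)}(M_\sigma/N)^r$. Moreover,
$$\min\{x-2\varepsilon,\ 1-r(1-q_\sigma^*+\varepsilon)\}\le\min\{x,\ 1-r(1-q_\sigma^*)\}-2\varepsilon.$$
This is clear for $r\ge2$, and for $r=1$ it follows from $q_\sigma^*\ge x$. Since $\kappa\le1$, the contribution to $T$ is at most $Z^{1/\kappa}$. By Markov's inequality and (11), it is w.h.p. at most $N^{q_{\bar\tau}^*-2\varepsilon+o(1)}$.

*At least $r=\lceil1/\gamma_\sigma\rceil$ occurrences in the $\sigma$-sample.* By (10) and (3), the expected number of such nodes is at most $(M_\sigma/N)^rN^{r\gamma_\sigma+o(1)}\le N^{-r\varepsilon+o(1)}$. So w.h.p. there are none.

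*Occurrences in both samples.* If $a+b\ge1$, the expected number of such nodes is at most $M_-M_+N^{a+b-2+o(1)}\le N^{-2\varepsilon+o(1)}$.

If $a+b<1$, put $\lambda=1-a-b$. By (3), $\sum_vd_v^-d_v^+(d_v^\tau)^\lambda\le N^{1+o(1)}$. The nodes with $d_v^\tau\le N^{\varepsilon/2}$ contribute at most $nN^{\varepsilon/2}=o(M_{\bar\tau})$. The others have occurred in the $\bar\tau$-sample, so their expected contribution is at most
$$\sum_{v:\ d_v^\tau>N^{\varepsilon/2}}d_v^\tau\,\frac{2d_v^{\bar\tau}M_{\bar\tau}}m\le M_{\bar\tau}N^{-\lambda\varepsilon/2+o(1)}.$$

These finitely many classes cover all opened nodes, which completes the proof. ∎

## VIII. Optimal complexity of the algorithm

Throughout this section, Algorithm 1 runs with $n=N^{x+o(1)}$, where $0<x<1$.

Call $q>0$ *attainable on side $\sigma$* if there are constants $\delta>0$ and $j$ with the following property. W.h.p. one of the first $j$ stages performs a sieve $(\sigma,\ell,g)$ with
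$$\ell,g\ge N^\delta,\qquad N^q\le g\ell<2N^q.$$
Let $Q_\sigma$ be the set of these $q$. We first show that the attainable values follow the recursion (8), and then that leaving $\Omega$ leads to the top nodes.

### A. One sieve

Which sieves a stage performs is known at its start, and their order does not affect the outcome. Given $q\in Q_\sigma$, we consider the earliest sieve that witnesses it, and assume that it comes first in its stage. Its lists have not been read before, because their owners were opened at the end of the previous stage.

The algorithm opens at most $N^{x+o(1)}$ nodes. By (4), it reads at most $M=N^{1-c}$ entries for some $c>0$. So Section VI applies, and every attainable $q$ is below one.

Let $d_v^\sigma\ge L$ and $i=\lceil d_v^\sigma/2\rceil$. By (10), node $v$ has $i$ new occurrences in the $\sigma$-sample with probability at most $(4eM/m)^i=o(1/N)$. So w.h.p. this happens for no $v$ and $\sigma$, and then two facts hold throughout the run.

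- An unopened node of $\sigma$-degree at least $L$ has at least half of that degree remaining.
- At least half of the entries of a list of length at least $L$ are new.

All estimates below are made up to the first failure of these facts.

**Proposition 4.** *Let $q\in Q_\sigma$, fix an integer $r\ge1$, and put $\chi=1-\min(r,1/\gamma_\sigma)(1-q)$.*

1. *In the witnessing sieve, w.h.p. $|C_r|\le N^{\chi+o(1)}$.*
2. *Let $0<h\le1-q$, and let $S$ be a given set of $N^{w+o(1)}$ nodes of $\sigma$-degree at least $N^h$. Suppose that*
$$z=w-r(1-q-h)-\max(0,\chi-x)>0.$$
*Then w.h.p. at least $N^{z-o(1)}$ nodes of $S$ are opened within a bounded number of stages.*

*Proof.* 1) Each group has fewer than $4N^q$ entries. By (9),
$$\mathrm P(v\in C_r)\le\min(1,\,8N^qd_v^\sigma/m)^r\le(8N^qd_v^\sigma/m)^{\min(r,1/\gamma_\sigma)}.$$
Sum over $v$ using (3), and apply Markov's inequality.

2) Let $S_0$ be the part of $S$ that is unopened when the stage begins. If $|S_0|<|S|/2$, we are done, since $z\le w$. Otherwise put $S_i=S_0\cap R_1\cap\dots\cap R_i$.

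Consider group $i$ while fewer than half of the nodes of $S_{i-1}$ have appeared in it. For each node of $S_{i-1}$ that has not yet appeared, (9) applies with $Y\ge N^h/2$ and $X<4N^q\le4N^{1-h}$. So the next new entry is one of these nodes with probability at least $|S_{i-1}|N^{h-1-o(1)}$.

The group has at least $N^q/2$ new entries. Comparison with a binomial variable and Chernoff's bound give, w.h.p.,
$$|S_i|\ge|S_{i-1}|N^{q+h-1-o(1)},\qquad i=1,\dots,r.$$
Indeed, by induction every binomial mean involved is at least $N^{z-o(1)}$. Thus $C_r$ contains at least $N^{w-r(1-q-h)-o(1)}$ nodes of $S$.

By part 1, the algorithm opens a uniformly random fraction at least $N^{-\max(0,\chi-x)-o(1)}$ of $C_r$. Chernoff's bound for the hypergeometric distribution finishes the proof. ∎

### B. From one stage to the next

**Proposition 5.**

1. *$(0,x)\subset Q_\sigma$ for both sides.*
2. *Let $q\in Q_\sigma$ with $q\le1-\gamma_\sigma$, and let $(\sigma,r)$ be admissible. Then $Q_{\bar\tau}$ contains every $p<x+\beta$ with*
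$$0<p<\min\{x,\,1-r(1-q)\}/\kappa_{\sigma r\tau}.$$
3. *Let $q\in Q_\sigma$ with $q>1-\gamma_\sigma$. Then $Q_{\bar\sigma}$ contains every $p<x+\beta$ with*
$$0<p-(1-q)<\min\{x,\,1-(1-q)/\gamma_\sigma\}.$$

*Proof.* We begin with an observation. Let $s,\delta>0$ and $0<z\le x$. Suppose that w.h.p. at least $N^{z-o(1)}$ nodes with $\tau$-degree in $[N^s,N^{s+\delta})$ are opened within a bounded number of stages. Then
$$p\in Q_{\bar\tau}\quad\text{whenever}\quad s+\delta<p<\min(s+z,\ x+\beta). \tag{12}$$
Indeed, a single stage and a single class $[\ell,2\ell)$ account for $N^{z-o(1)}$ of these nodes. Let $g$ be the power of two with $N^p\le g\ell<2N^p$. Then $N^{p-s-\delta}\le g\le4N^{p-s}$. Hence there are at least $Lg$ nodes in the class, $g\le n$, and $g\ell\le nB$. So the next stage performs the sieve $(\bar\tau,\ell,g)$.

1) For small $s$ and $\delta$, the first stage w.h.p. opens $N^{x-s/\gamma_\tau+o(1)}$ nodes with $\tau$-degree in $[N^s,N^{s+\delta})$. Apply (12) with $s$ and $\delta$ small enough.

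2) Put $\kappa=\kappa_{\sigma r\tau}$ and $y=\min\{x,1-r(1-q)\}$, so that $y>\kappa p$. If $\kappa=1$, part 1 applies. Let $\kappa<1$. Choose $s\in(0,p)$ so close to $p$ that $s+y-\kappa s>p$, and choose $0<\delta<p-s$.

By the definition of $\kappa$ and homogeneity, there is $t$ with $t_\tau=s$ and $I(t)=rt_\sigma+\kappa s$. Here $t_\sigma>0$, since otherwise $\kappa\ge1/\gamma_\tau>1$. By (5),
$$(1-r\gamma_\sigma)I(t)\le\kappa s<y\le1-r\gamma_\sigma.$$
Therefore $I(t)<1$ and $t_\sigma<\gamma_\sigma\le1-q$. Also $I(t+\delta e_\tau)\ge rt_\sigma+\kappa(s+\delta)>I(t)$.

So $S=D(t)\setminus D(t+\delta e_\tau)$ has $N^{1-I(t)+o(1)}$ nodes, all with $\tau$-degree in $[N^s,N^{s+\delta})$. Proposition 4 with $h=t_\sigma$ gives $z=y-\kappa s$. Now apply (12).

3) Put $s=h=1-q$ and $r=\lceil1/\gamma_\sigma\rceil$, and choose $0<\delta<p-s$. Let $S$ consist of the nodes with $\sigma$-degree in $[N^s,N^{s+\delta})$. In Proposition 4 we have $w=\chi=1-s/\gamma_\sigma$, so $z=\min(x,\chi)$. Apply (12) with $\tau=\sigma$. ∎

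Parts 1 and 2 reproduce the recursion. Let $x>\rho$, and consider the iterates $q^{(j)}$ for some sufficient $x'<x$. We claim that, up to and including the first iterate outside $\Omega$, there is $\eta_j>0$ with $(0,q_\sigma^{(j)}+\eta_j)\subset Q_\sigma$ for both sides.

For $j=0$ this is part 1. If $q^{(j)}\in\Omega$, apply part 2 to values slightly above $q_\sigma^{(j)}$. The cap and every fraction in (8) are then strictly larger than their values for $x'$ and $q^{(j)}$, which gives the claim for $j+1$. Consequently,
$$x>\rho\quad\Longrightarrow\quad(0,\,1-\gamma_\sigma+\eta)\subset Q_\sigma\ \text{ for some side $\sigma$ and some }\eta>0. \tag{13}$$
Here $\sigma$ may be any side on which the first iterate outside $\Omega$ violates its bound.

### C. Reaching the top nodes

If (13) holds only for $\sigma=+$, the algorithm has found the nodes of largest out-degree. Their lists contain the most popular nodes, but may contain too many others to verify. Alternating between the two sides removes this difficulty.

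**Proposition 6.** *Let $a+b>1$, $x>\rho$ and $x+\beta\ge a$. Then $(1-a,\,b)\subset Q_-$. If $\beta=1$, then also $(1-a,\ 1-a+ax)\subset Q_-$.*

*Proof.* Put $J_\sigma=(1-\gamma_\sigma,\gamma_{\bar\sigma})$. Both intervals lie below $x+\beta$, and the map $q\mapsto1-q$ exchanges them.

Let $q\in J_\sigma\cap Q_\sigma$. By Proposition 5(3), $Q_{\bar\sigma}$ contains an interval $(1-q,1-q+\eta)$. Applying the same rule to the points of this interval shows that $Q_\sigma$ contains an interval $(q-\eta',q+\eta')$. The positive numbers $\eta,\eta'$ can be chosen uniformly for $q$ in a compact subset of $J_\sigma$.

Hence $J_\sigma\cap Q_\sigma$ is both open and closed in $J_\sigma$. By (13) it is nonempty for one side, and therefore for both. So $J_\sigma\subset Q_\sigma$ for both sides.

Now let $\beta=1$. Let $z_\sigma>0$ be the largest $z\le x$ such that $(1-\gamma_\sigma,\ 1-\gamma_\sigma(1-z))\subset Q_\sigma$. For $0<z<z_\sigma$, Proposition 5(3) with $q=1-\gamma_\sigma(1-z)$ gives
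$$\big(\gamma_\sigma(1-z),\ 1-(1-\gamma_\sigma)(1-z)\big)\subset Q_{\bar\sigma}.$$
These intervals contain the right endpoint $\gamma_\sigma$ of $J_{\bar\sigma}$. Thus
$$\big(1-\gamma_{\bar\sigma},\ 1-(1-\gamma_\sigma)(1-z_\sigma)\big)\subset Q_{\bar\sigma}.$$
Since $1-\gamma_\sigma<\gamma_{\bar\sigma}$, either $z_{\bar\sigma}=x$ or $z_{\bar\sigma}>z_\sigma$. Taking $\bar\sigma$ to be a side with the smaller value, we get $z_-=z_+=x$. ∎

**Proposition 7.** *Let $k=N^{\theta+o(1)}$ with $0\le\theta<x$. If $Q_-$ contains some $q$ with $1-a+a\theta<q<1-a+ax$, then w.h.p. all top-$k$ nodes are opened.*

*Proof.* Consider the witnessing sieve and take $r=\lceil1/a\rceil$. In Proposition 4 we have $\chi=1-(1-q)/a<x$. So w.h.p. all of $C_r$ is opened.

Let $v$ be a top-$k$ node that is unopened when the stage begins. Until $v$ appears in a given group, each new entry equals $v$ with probability at least $\frac18\min(F_k/m,1/\ell)$, by (9). The group has at least $g\ell/2$ new entries, so it misses $v$ with probability at most
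$$\exp\big(-\tfrac1{16}\min(N^qF_k/m,\ g)\big).$$
Both terms of the minimum are at least a fixed positive power of $N$. A union bound over $v$ and the $r$ groups shows that w.h.p. all such $v$ lie in $C_r$. ∎

**Theorem 2.** *Let $k=N^{o(1)}$. Suppose that $\rho+\beta\notin[1-b,a)$ or that $a=b$. This always holds for whole lists. For every $x>\rho$ close enough to $\rho$, Algorithm 1 with $n=N^{x+o(1)}$ returns an exact top-$k$ list w.h.p. Hence the optimal number of requests is $N^{\rho+o(1)}$.*

*Proof.* By Proposition 7 with $\theta=0$, it suffices to show that $Q_-$ contains all numbers slightly above $1-a$.

- If $a+b\le1$, then $x>\rho=1-a$, and Proposition 5(1) applies.
- If $\rho+\beta<1-b$, take $x$ with $x+\beta<1-b$. The iterates can leave $\Omega$ only on side $-$, so (13) holds for that side.
- If $a=b>1/2$, the two coordinates of each iterate are equal, as in the proof of Proposition 1. Again (13) holds for side $-$.
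- In the remaining case $a+b>1$ and $\rho+\beta\ge a$, and Proposition 6 applies.

The algorithm makes $N^{x+o(1)}$ requests, and Theorem 1 gives the matching lower bound. ∎

**Theorem 3.** *Let $\beta=1$, $a+b>1$, and $k=N^{\theta+o(1)}$ with $0\le\theta<1$. For every $x\in(\max(\rho,\theta),1)$, Algorithm 1 with $n=N^{x+o(1)}$ returns an exact top-$k$ list w.h.p.*

*Proof.* By Proposition 6, $Q_-$ contains $(1-a,1-a+ax)$. Apply Proposition 7. ∎

Thus $(N^\rho+k)N^{o(1)}$ requests suffice. An algorithm that opens the nodes it returns needs $k$ requests, and it needs $N^{\rho-o(1)}$ by Theorem 1. By comparison, sampling uniform nodes takes $N/F_k=N^{1-a+o(1)}k^a$ requests just to see the $k$-th node.

Theorem 2 also gives a gain for short pages. By Proposition 1(4), if $b>1/2$ and $\beta\le(1-a)(2-1/b)$, the optimal cost is $N^{1-a+o(1)}/B$. The whole factor $B$ is saved, although a typical list is far shorter than a page.

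## IX. Conclusion

We determined the optimal request exponent for finding the most popular entities in a random simple digraph with power-law degrees, when a request returns a whole list. One algorithm attains it for every tail dependence covered by (1). The exponent falls below that of two-stage sampling exactly when $a+b>1$. So the out-degrees, which play no part in the definition of popularity, help decide how quickly popular entities can be found.

Several questions remain. For $a>b$ and $1-b\le\rho+\beta<a$ we have no matching upper bound, because the alternation in Proposition 6 may require lists that are too long to read. We have not treated $b>a$. Our results are asymptotic, and we have neither optimized the logarithmic factors nor tested the algorithm on data. Finally, real networks are clustered, which creates additional repetitions in lists. It would be interesting to know how much further this lowers the cost.

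## References

[1] K. Avrachenkov, N. Litvak, L. Ostroumova Prokhorenkova, and E. Suyargulova. Quick detection of high-degree entities in large directed networks. *ICDM*, 2014. arXiv:1410.0571.

[2] J. L. Wadsworth and J. A. Tawn. A new representation for multivariate tail probabilities. *Bernoulli*, 19, 2013.

[3] M. Brautbar and M. Kearns. Local algorithms for finding interesting individuals in large networks. *Innovations in Computer Science*, 2010.

[4] K. Avrachenkov, N. Litvak, M. Sokol, and D. Towsley. Quick detection of nodes with large degrees. arXiv:1202.3261.

[5] J. Tětek and M. Thorup. Edge sampling and graph parameter estimation via vertex neighborhood accesses. *STOC*, 2022. arXiv:2107.03821.

[6] L. A. Adamic, R. M. Lukose, A. R. Puniyani, and B. A. Huberman. Search in power-law networks. *Physical Review E*, 64, 2001.

[7] C. Borgs, M. Brautbar, J. Chayes, S. Khanna, and B. Lucier. The power of local information in social networks. *WINE*, 2012. arXiv:1202.6033.

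[8] A. Frieze and W. Pegden. Looking for vertex number one. *Annals of Applied Probability*, 27, 2017. arXiv:1408.6821.

[9] R. Kumar, K. Lang, C. Marlow, and A. Tomkins. Efficient discovery of authoritative resources. *ICDE*, 2008.

[10] O. Ben-Eliezer, T. Eden, J. Oren, and D. Fotakis. Sampling multiple nodes in large networks: beyond random walks. *WSDM*, 2022. arXiv:2110.13324.

[11] J. M. Kleinberg. Authoritative sources in a hyperlinked environment. *Journal of the ACM*, 46, 1999.

[12] P. Gao and Y. Ohapkin. Subgraph probability of random graphs with specified degrees and applications to chromatic number and connectivity. arXiv:2007.02216.
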